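# Time-Varying Delay Attacks on Real-Time Pricing: The One-Half Threshold and the Cost of Exceeding It

Claude

*Autonomous unpublished manuscript*

## Abstract

Real-time pricing (RTP) balances a power grid by feedback, which an adversary can disturb by feeding old prices to smart meters. Tan, Badrinath Krishna, Yau and Kalbarczyk proved that one pricing rule, in a linearized market, withstands a constant delay imposed on at most half of the consumers. This paper treats nonlinear single-price markets and delays that vary across consumers and over time. We first prove global stability, for an operator that knows the net supply curve, when the victims account for at most half of the price sensitivity of demand. We then derive limits for every deterministic causal rule that tracks slowly varying loads, assuming that the victim population is divisible. Let $r$ be the victims' share of the combined price sensitivity of supply and demand. If $r\ge1/2$ at all prices, bounded delays can drive any such rule arbitrarily close to a price limit. If $r\ge1/2$ at the operating point and the delays are at most a known $\tau$, the least attack-free tracking lag compatible with local stability is
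$$\frac{2r-1}{8r-2}\,\tau$$
periods, up to an absolute additive constant.

## 1. Introduction

Under RTP, an independent system operator (ISO) observes the mismatch between scheduled generation and demand, and corrects it through the next price. The correction presumes that consumers respond to the price just announced. If some meters apply an older price, the ISO may mistake their response for a change in load and amplify it.

Tan et al. [1] quantified this risk for an integral pricing rule. Their main result, Proposition 5 in [1], states that the linearized system is stable for every gain $\eta\in(0,1)$ and every constant delay if the compromised fraction $\rho$ of consumers is at most $1/2$. They also determined the gains that withstand a scaling of the price. Nonlinear and time-varying behavior is left open in their work. Their analysis also does not say whether a different rule could tolerate more victims, or how much speed a rule must give up to do so.

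This paper addresses these questions with three results.

1. **Global stability (Proposition 1).** The stability guarantees of [1] hold globally in nonlinear markets, under delays chosen separately for each victim and period. The rule uses the net supply curve and has the same linearization as the rule of [1]. We also cover simultaneous scaling and delay, and inexact models of the curve.

2. **The exact price range (Proposition 2).** For a load confined to a given band, we determine the smallest price range that a rule able to track slow loads can guarantee against delay attacks. This range reaches a price limit if the victims hold at least half of the market's price sensitivity at every price. Thus the threshold $1/2$ cannot be raised within this class of rules.

3. **The cost of exceeding the threshold (Proposition 3).** For delays bounded by a known $\tau$, we determine the least tracking lag of a locally stable rule up to an absolute additive constant. This is our main result. In a linear market above the threshold, the rule of [1] with $\eta\le1/2$ needs a lag that is larger by a factor of at least $2\sqrt2$ as $\tau\to\infty$. The factor is unbounded near the threshold.

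The lower bounds cover deterministic causal rules that may be nonlinear, adaptive and time-varying. They use time-varying delays and a divisible victim population, so their adversary is stronger than the one in [1]. The positive results cover both adversaries.

Section 2 discusses earlier work. Sections 3 and 4 describe the market and the pricing rules. Section 5 analyzes the attacks, Section 6 compares specific rules, and Section 7 concludes. The appendix constructs the rule for the main upper bound.

## 2. Related Work

Roozbehani et al. [4] studied the volatility of the RTP loop without an adversary. The closest work to ours is [1] and its journal version [2], which also considers attacks on suppliers. Giraldo et al. [3] analyze additive attacks on prices and meter readings through sensitivity functions, and design an estimator, a robust controller and a detector. The studies [1–3] work with linearized markets and specific controllers.

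Several parts of our analysis have classical counterparts. Kuruklis [5] found the stability region of the scalar linear recursion with one constant delay. Contraction under arbitrary delays goes back to asynchronous iterations [6, 7], and the proof of Proposition 1 adapts that method. The interval iteration in Proposition 2 is the usual one for mixed monotone maps [8]. What we add is that its limit constrains every tracking rule. Limits on the delay tolerated by linear time-invariant controllers are known for unstable plants [9, 10]. Our plant is static, and the obstruction comes from the tracking requirement.

Our attacks imitate an attack-free system, an idea that is standard in the study of undetectable attacks [11]. Our optimal rule borrows the dead zone of robust adaptive control [12]. It also perturbs the price to defeat a replay, in the spirit of Mo and Sinopoli [13]. To our knowledge, the resulting matching bounds are new.

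## 3. Preliminaries

We use the market model of [1]. In period $k$, the ISO announces a price $\lambda_k\in\Lambda=[\lambda_{\min},\lambda_{\max}]\subset(0,\infty)$. Scheduled supply is $s(\lambda_k)$, and consumer $j$ has price-responsive demand $w_j(\lambda_k)$. These functions are continuously differentiable on $(0,\infty)$, with $\dot s>0$ and $\dot w_j\le0$. Write $w=\sum_jw_j$, and call $\Phi=s-w$ the *net supply curve*. There is also a baseline load $b_k$, which the ISO does not observe directly. Without an attack, the scheduling error is $e_k=\Phi(\lambda_k)-b_k$.

Since $\Phi$ is strictly increasing, we may represent a price by the load that it would clear. We use the following notation.

| Symbol | Meaning |
|---|---|
| $x_k=\Phi(\lambda_k)$ | price in units of load |
| $X=\Phi(\Lambda)$ | range of $x_k$ and of the load $b_k$ |
| $z_k=x_k-e_k$ | implied load, equal to $b_k$ without an attack |
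| $x_o=\Phi(\lambda_o)$ | operating point, interior to $X$ |
| $h=\lvert\dot w\rvert/\dot s$ | marginal demand-supply ratio |
| $\Pi_I$ | projection onto an interval $I$ |

The system *starts at rest* if $x_k=b_k=z_k=x_o$ for $k\le0$. We assume this except in Sections 5.2 and 6.1.

## 4. The RTP Problem and Pricing Rules

A *pricing rule* is any sequence of maps that determine $\lambda_{k+1}\in\Lambda$ from $(\lambda_j,e_j)_{j\le k}$. A constant price is immune to delays but does not follow the load. We therefore need a measure of performance in normal operation.

**Definition 1.** The *lag* of a rule is the least $L\in[0,\infty]$ such that, without an attack, every load sequence satisfies
$$|e_k|\le L\max_{j\le k}|b_j-b_{j-1}|\qquad\text{for all }k.$$
A rule is *tracking* if, for every $\varepsilon>0$, there is $\delta>0$ such that $\sup_k|b_k-b_{k-1}|\le\delta$ implies $\sup_k|e_k|\le\varepsilon$ without an attack.

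A rule with finite lag is tracking. Every rule has lag at least 1, because $x_1$ is chosen before $b_1$ is seen.

Let $\Psi$ be the ISO's model of $\Phi$, continuously differentiable with $\dot\Psi>0$. For $\eta>0$, consider the rule
$$\Psi(\lambda_{k+1})=\Pi_{\Psi(\Lambda)}\big(\Psi(\lambda_k)-2\eta e_k\big).\tag{1}$$
If $\Psi$ is the tangent to $\Phi$ at $\lambda_o$, this is the rule of [1, Proposition 1] with price limits. If $\Psi=\Phi$ and there is no attack, then $|e_{k+1}|\le|1-2\eta|\,|e_k|+|b_{k+1}-b_k|$. The lag is then finite for $\eta\in(0,1)$. For $\eta\le1/2$ it equals $1/(2\eta)$, as a long slow ramp shows.

## 5. Integrity Attacks on Nonlinear RTP

### 5.1 Attack Models and Impact Metrics

Consumer $j$ may have its price scaled by a fixed $\gamma_j>0$, where $\gamma_j=1$ means no scaling. In addition, the consumers in a set $C'$ may receive old prices. Define
$$F(\lambda)=s(\lambda)-\sum_{j\notin C'}w_j(\gamma_j\lambda),\qquad G(\lambda)=-\sum_{j\in C'}w_j(\gamma_j\lambda).$$
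Then $\dot F>0$ and $\dot G\ge0$.

**Definition 2.** In a *delay attack* with delays at most $\tau_k$, the adversary sees $\lambda_k$ and chooses a number $y_k$, giving
$$e_k=F(\lambda_k)+y_k-b_k,\qquad y_k\in\operatorname{conv}\{G(\lambda_i):k-\tau_k\le i\le k\}.\tag{2}$$

Every assignment of prices from this window to individual victims satisfies (2), because all $w_j$ are nonincreasing. Conversely, every value in (2) can be realized by splitting a divisible victim population between two prices. Only our lower bounds use this converse.

From Section 5.3 on, there is no scaling, so $F+G=\Phi$. Put $f=F\circ\Phi^{-1}$ and $g=G\circ\Phi^{-1}$. Then $f(x)+g(x)=x$, $0\le\dot g<1$, and (2) becomes
$$z_k-b_k=g(x_k)-y_k,\qquad y_k\in\operatorname{conv}\{g(x_i):k-\tau_k\le i\le k\}.\tag{3}$$
The slope $\dot g$ is the victims' share of the market's price sensitivity. If their demand is $\rho w$, as in [1], then $\dot g=\rho h/(1+h)$.

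**Definition 3.** Let $\tau\ge1$ be an integer. A rule is *$\tau$-stable* if there are $B_0>0$ and $\Gamma<\infty$ such that
$$\sup_k|x_k-x_o|\le\Gamma B\quad\text{whenever}\quad B:=\sup_k|b_k-x_o|\le B_0,$$
under every attack with delays at most $\tau$. It is *$\tau$-clearing* if, in addition, $e_k\to0$ whenever such a load is eventually constant. Let $L^*(\tau)$ be the infimum of the lags of all $\tau$-stable rules.

### 5.2 Global Stability

**Proposition 1.** *Suppose that $\dot G<\dot F$ and $\eta(\dot F+\dot G)<\dot\Psi$ on $\Lambda$. Then*
$$q:=\max_\Lambda\frac{|\dot\Psi-2\eta\dot F|+2\eta\dot G}{\dot\Psi}<1.$$
*Let the loads lie in an interval $I$ of length $\Delta$ that contains $F(\lambda^*)+G(\lambda^*)$ for some $\lambda^*\in\Lambda$. Let the prices for $k\le0$ be arbitrary, and let $D$ be the diameter of $\{\Psi(\lambda^*)\}\cup\{\Psi(\lambda_k):k\le0\}$. Under rule (1) and any delay attack,*
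$$|\Psi(\lambda_k)-\Psi(\lambda^*)|\le\frac{q^{n_k}D+2\eta\Delta}{1-q}\qquad(k\ge0)$$
*with integers $n_k\ge0$. If $k-\tau_k\to\infty$, one can take $n_k\to\infty$. If $\tau_k\le\tau$, one can take $n_k=\lceil k/(\tau+1)\rceil$.*

*Proof.* The two hypotheses give $q<1$ for the two signs of $\dot\Psi-2\eta\dot F$. For an interval $J\subseteq\Lambda$ containing $\lambda^*$, write $|J|=\int_J\dot\Psi$. The set
$$\{\Psi(\lambda)-2\eta(F(\lambda)+y-b):\lambda\in J,\ y\in G(J),\ b\in I\}$$
contains $\Psi(\lambda^*)$ and has diameter at most
$$\int_J\big(|\dot\Psi-2\eta\dot F|+2\eta\dot G\big)+2\eta\Delta\le q|J|+2\eta\Delta.$$
Projection onto $\Psi(\Lambda)$ preserves both properties.

Let $J_m$ be the closed convex hull of $\lambda^*$ and $\{\lambda_k:k\ge m\}$, allowing $m=-\infty$. If $m'\ge0$ and $k-\tau_k\ge m$ for all $k\ge m'$, we obtain
$$|J_{m'+1}|\le q|J_m|+2\eta\Delta.\tag{4}$$
In particular, $|J_{-\infty}|\le D+|J_1|\le D+q|J_{-\infty}|+2\eta\Delta$. This proves the bound with $n_k=0$. Each application of (4) raises the exponent by one. If $k-\tau_k\to\infty$, we can apply it indefinitely. If $\tau_k\le\tau$, the $n$th application covers all $k\ge1+(n-1)(\tau+1)$. ∎

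For a constant load, the price therefore converges to $\lambda^*$ from every initial history, provided that each old price is eventually discarded.

**Corollary 1.** *With $\Psi=\Phi$, Proposition 1 applies in each of the following cases.*

*(a) There is no scaling, $\sum_{j\in C'}|\dot w_j|\le\frac12|\dot w|$ on $\Lambda$, and $0<\eta<1$.*

*(b) Victims with demand $\rho w$ receive prices that are both delayed and scaled by $\gamma$, where $\gamma\dot w(\gamma\lambda)=m\dot w(\lambda)$ for a constant $m>0$, and*
$$\rho\le\frac1{1+m},\qquad 0<\eta<\min\Big\{1,\frac1{1+\rho(m-1)}\Big\}.$$

*(c) The scaling and the gain are as in (b), there are no delays, and $\rho\le1$ is arbitrary.*

*Proof.* In (a), $\dot F-\dot G\ge\dot s$ and $\dot F+\dot G=\dot\Phi$. In (b), $\dot F=\dot s+(1-\rho)|\dot w|$ and $\dot G=\rho m|\dot w|$, which give both hypotheses. In (c), $G=0$ and $F+G$ is the same as in (b). ∎

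**Remark 1.** Parts (a) and (c) are global versions of the guarantees in Propositions 5 and 3 of [1], with no loss in the range of gains. For constant-elasticity demand $w\propto\lambda^\epsilon$, we have $m=\gamma^\epsilon$.

### 5.3 The Price Range under Delay Attacks

Fix a load band $[b_-,b_+]\subseteq X$ with $b_-<x_o<b_+$. Starting from $u_0=b_-$ and $v_0=b_+$, define
$$u_{n+1}=\min\{u\in X:f(u)+g(v_n)\ge b_-\},\qquad v_{n+1}=\max\{v\in X:f(v)+g(u_n)\le b_+\}.$$
By induction, the two sets contain $u_n$ and $v_n$, respectively. Hence $u_n\downarrow u_*$ and $v_n\uparrow v_*$, and
$$f(u_*)+g(v_*)=b_-\ \text{ unless }u_*=\min X,\qquad f(v_*)+g(u_*)=b_+\ \text{ unless }v_*=\max X.\tag{5}$$

**Proposition 2.** *(a) Under rule (1) with $\Psi=\Phi$ and $\eta\le1/2$, every load in the band and every delay attack leave $x_k\in[u_*,v_*]$ for all $k$.*

*(b) For every tracking rule and every $\varepsilon>0$, there are a load in the band and an attack with bounded delays such that*
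$$\liminf_k x_k\le u_*+\varepsilon,\qquad\limsup_k x_k\ge v_*-\varepsilon.$$
*The ISO's observations under this attack are identical to those of an attack-free market.*

*Proof.* (a) The map $x\mapsto x-2\eta f(x)$ is nondecreasing. If all prices so far lie in $[u_*,v_*]$, then (5) gives
$$x_{k+1}\le\Pi_X\big(v_*-2\eta(f(v_*)+g(u_*)-b_+)\big)\le v_*.$$
The lower bound is symmetric.

(b) Let $\tilde u_n,\tilde v_n$ be the iterates for the band $[b_-+\sigma,b_+-\sigma]$. For fixed $n$, they are continuous in $\sigma$, since $f$ has a continuous inverse. Choose $n$ and then a small $\sigma>0$ such that this band contains $x_o$, $\tilde u_n\le u_*+\varepsilon/2$, and $\tilde v_n\ge v_*-\varepsilon/2$.

Let a fictitious load $z_k$ move monotonically between the successive points
$$x_o,\ \tilde u_0,\ \tilde v_0,\ \tilde u_1,\ \tilde v_1,\ \dots,\ \tilde u_n,\ \tilde v_n,$$
and then periodically between $\tilde u_n$ and $\tilde v_n$. Let $x_k$ be the rule's attack-free response. Take the steps small enough that $|x_k-z_k|\le\min\{\sigma,\varepsilon\}/2$ for all $k$. Then $x_k$ has the required lower and upper limits.

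Set the true load to $b_k=\Pi_{[b_-,b_+]}(z_k)$, and let $y_k=g(x_k)+b_k-z_k$. By (3), the ISO sees the implied load $z_k$ and announces the same prices. It remains to check that $y_k$ is admissible. If $z_k$ lies in the band, then $y_k=g(x_k)$.

If $z_k>b_+$, let $z_i=\tilde u_m$ be the most recent lower turning point. Then $z_k\le\tilde v_{m+1}$, so $f(z_k)+g(\tilde u_m)\le b_+-\sigma$. As $g$ is 1-Lipschitz,
$$g(x_k)\ge y_k\ge b_+-f(z_k)-\sigma/2\ge g(\tilde u_m)+\sigma/2\ge g(x_i).$$
If $z_k<b_-$, let $z_i=\tilde v_m$ be the most recent upper turning point. Then $z_k\ge\tilde u_{m+1}$, and the same calculation gives $g(x_k)\le y_k\le g(x_i)$. In both cases, $k-i$ is bounded because $z$ is eventually periodic. ∎

**Corollary 2.** *If $\dot g\ge1/2$ on $X$, then $[u_*,v_*]$ contains an endpoint of $X$, however narrow the band is. If $\dot g\equiv r<1/2$, then $v_*-u_*=(b_+-b_-)/(1-2r)$ for all sufficiently narrow bands.*

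*Proof.* If neither endpoint is reached, subtracting the equations in (5) gives
$$\int_{u_*}^{v_*}(1-2\dot g)=b_+-b_->0.$$
This is impossible in the first case. In the second case, the iteration gives $(1-2r)(v_*-u_*)\le b_+-b_-$. For a narrow band, neither endpoint is therefore reached, and equality holds. ∎

**Remark 2.** For any $\rho>1/2$, the first case occurs in every market with $h\ge1/(2\rho-1)$ on $\Lambda$. Together with Corollary 1, this shows that $1/2$ is the largest fraction that tracking rules can tolerate in all markets and for all delay bounds.

### 5.4 The Optimal Lag under Bounded Delays

The delays in Proposition 2 depend on the rule. An ISO that knows a bound on the delays can therefore hope to survive above the threshold by reacting more slowly. The next result determines how slow it must be.

**Proposition 3.** *Let $r=\dot g(x_o)$ and $\tau\ge1$. If $r<1/2$, then $L^*(\tau)=1$. If $r\ge1/2$, then*
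$$\frac{2r-1}{8r-2}\,\tau-\frac12\ \le\ L^*(\tau)\ \le\ \frac{2r-1}{8r-2}\,\tau+55.$$
*The same statements hold if the infimum is restricted to $\tau$-clearing rules.*

The rules for the upper bound use only $\Phi$, $\tau$ and an upper estimate of $r$. They are constructed in the appendix. We prove the other claims here.

*Proof.* Translate so that $x_o=0$.

*The case $r<1/2$.* The rule $x_{k+1}=\Pi_X(z_k)$ has lag 1. Choose a neighborhood of 0 on which $\dot g\le r_+<1/2$. While the prices stay there, (3) gives, for every $c\in X$,
$$|x_{k+1}-c|\le|b_k-c|+2r_+\max_{k-\tau\le i\le k}|x_i-c|.$$
With $c=0$ and $B$ small, induction gives $|x_k|\le B/(1-2r_+)$. Taking $c$ to be the final load shows that the rule is $\tau$-clearing.

*The lower bound.* There is nothing to prove for $r=1/2$. Otherwise, fix $r_-\in(1/2,r)$ and an interval $U=[-R,R]\subseteq X$, with $R>0$, on which $\dot g\ge r_-$. Put
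$$\nu=\frac1{2r_--1},\qquad\vartheta=\frac{1-r_-}{r_-}<1.$$
We show that a rule with lag $L$ is not $\tau$-stable if $\tau\ge(4+2\nu)L+3$. The bound then follows as $r_-\uparrow r$, because $1/(4+2\nu)=(2r_--1)/(8r_--2)\le1/6$.

Let $n=\lfloor(\nu+1)L\rfloor+1$, so that $2L+\vartheta n<n$. Let $\omega_k$ be a triangle wave with $\omega_0=0$, unit steps and turning points $\pm n$. Suppose that $k>\tau$ and $\omega_k=a>0$. The integer $m=\lfloor2L+\vartheta a\rfloor+1$ is at most $n$. The wave therefore took the value $-m$ at an earlier time $i$ with
$$k-i\le2n-a+m\le2n+2L+1\le\tau.$$
Moreover,
$$r_-(a+m-2L)>r_-(1+\vartheta)a=a.\tag{6}$$

For small $\beta,\varepsilon>0$, put $z_k=\beta e^{\varepsilon k}\omega_k$ for $k\ge0$, and $L'=L(1+\varepsilon n)$. Let $x_k$ be the attack-free response to the load $\Pi_X(z_k)$. Let $k_e$ be the first time at which $\beta e^{\varepsilon k}(n+L')>R$. For $0\le k<k_e$, Definition 1 gives
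$$|x_k-z_k|\le L'\beta e^{\varepsilon k},$$
and both $x_k$ and $z_k$ lie in $U$. For $\tau<k<k_e$ and $a,m,i$ as above,
$$x_k-x_i\ge\beta e^{\varepsilon k}\big[a-L'+e^{-\varepsilon(k-i)}(m-L')\big].$$
Only finitely many pairs $(a,k-i)$ occur. By (6), we can therefore fix $\varepsilon\le1/n$, independently of $\beta$, so that $r_-(x_k-x_i)\ge z_k$ in every case. It follows that
$$g(x_i)\le g(x_k)-z_k\le g(x_k).$$
The case $\omega_k<0$ is symmetric, and $\omega_k=0$ needs no delay.

Now let the true load be $b_k=z_k$ for $0\le k\le\tau$ and $b_k=0$ afterwards. For $\tau<k<k_e$, the adversary chooses the admissible value $y_k=g(x_k)-z_k$. The ISO sees the fictitious load and announces $x_k$. For small $\beta$, one of the last $4n$ periods before $k_e$ has $\omega_k=n$. In that period,
$$x_k\ge e^{-4\varepsilon n}R\,\frac{n-L'}{n+L'}>0.$$
This bound does not depend on $\beta$, whereas $B\le\beta ne^{\varepsilon\tau}\to0$ as $\beta\to0$. The rule is not $\tau$-stable. ∎

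## 6. Discussions

### 6.1 Adapting the Operating Point

The simulations in [1] use the rule $\lambda_{k+1}=\Pi_\Lambda(\lambda_k-2\eta e_k/\dot\Phi(\lambda_k))$. Corollary 1(a) does not extend to this rule, which is why we use (1).

Take $s(\lambda)=152\lambda+4503$, $w(\lambda)=5543(\lambda/20)^{-0.8}$, $b_k=2000$, $\Lambda=[1,200]$ and $\eta=1/2$. These values are drawn from the examples in [1], and the clearing price is 20. Start at price 1 and replay that price to one third of the demand. Since $w(1)>60000$, we have $e_k\le152\lambda_k+2503-20000<-700$ whenever $\lambda_k\le110$. The price therefore exceeds 110 after finitely many periods.

The adversary then pauses for one period. As $w(\lambda_k)<1420$, the next price before projection is
$$\frac{1.8\,w(\lambda_k)-2503}{152+0.8\,w(\lambda_k)/\lambda_k}<1.$$
The price returns to 1 and the cycle repeats. This does not contradict the local results of [1].

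### 6.2 The Lag of the Integral Rule

Consider a linear market with $\dot g\equiv r>1/2$ and $x_o=0$, under rule (1) with $\Psi=\Phi$ and $\eta\le1/2$. Suppose that a small load pulse has left the price at $-P\ne0$. Replaying this price for $\tau+1$ periods moves it to
$$P\,\frac{r-c^{\tau+1}}{1-r},\qquad c=1-2\eta(1-r).$$
The adversary can repeat this step, so $\tau$-stability requires $c^{\tau+1}\ge2r-1$. With $\nu=1/(2r-1)$, the lag must satisfy
$$\frac1{2\eta}\ge\frac{(1-r)(\tau+1)}{\ln\nu}.$$
The ratio of this coefficient of $\tau$ to the one in Proposition 3 is
$$\frac{(\nu-1)(\nu+2)}{\nu\ln\nu}\ge\frac{\nu+2}{\sqrt\nu}\ge2\sqrt2,$$
where we used $\ln\nu\le(\nu-1)/\sqrt\nu$. The ratio tends to infinity as $r\downarrow1/2$.

### 6.3 A Simple Rule with Global Guarantees

The rule in the appendix is elaborate, and its guarantee is local. In a linear market above the threshold, a moving average comes within a factor of six of the optimal coefficient. It also has a global guarantee in nonlinear markets.

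**Proposition 4.** *Suppose that $\dot g\le\bar r$ on $X$, where $1/2\le\bar r<1$, and let $(2\bar r-1)/\bar r<\alpha\le1$. The rule*
$$x_{k+1}=\Pi_X\Big((1-\alpha)z_k+\frac{\alpha}{2\tau}\sum_{i=0}^{2\tau-1}z_{k-i}\Big)$$
*has lag at most $1+\alpha\tau$ and is $\tau$-clearing with no restriction on $B$. It converges exponentially once the load is constant.*

*Proof.* The lag is at most the weighted mean age of the observations, which is $1+\alpha(2\tau-1)/2$. For a constant $c$, let $M_k=\max_{k-3\tau\le j<k}|z_j-c|$. Two averaging windows at most $\tau$ periods apart share at least half of their terms. Hence $|x_k-x_i|\le2(1-\alpha)M_k+\alpha M_k$ for $k-\tau\le i\le k$. By (3),
$$|z_k-c|\le|b_k-c|+\bar r(2-\alpha)M_k,$$
and $\bar r(2-\alpha)<1$. Taking $c=x_o$ gives a finite gain. Taking $c$ to be the final load gives exponential convergence of $z_k$ and $x_k$ to $c$. ∎

## 7. Conclusion

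The one-half threshold of [1] extends to nonlinear markets and to delays that vary across consumers and time. Against such attacks, no tracking rule has a higher threshold. Above the threshold, local stability under delays of at most $\tau$ costs a lag of $\frac{2r-1}{8r-2}\tau$, up to an absolute additive constant.

### 7.1 Limitations and Future Work

Our market has one price, static supply and demand curves, and exact measurements of the scheduling error. The lower bounds are not claimed for an adversary restricted to one constant delay. The rule in the appendix identifies the optimal coefficient, but our bounds on its gain $\Gamma$ are very large and we give no bound on its clearing time. The best lag under a prescribed gain remains open, as do extensions to storage and locational prices.

## Appendix: The Upper Bound in Proposition 3

Translate so that $x_o=0$. Fix $r_+\in(r,1)$ and an interval $U\subseteq X$, with 0 in its interior, on which $\dot g\le r_+$. Put
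$$\nu=\frac1{2r_+-1}>1,\qquad\ell=\frac{\tau}{4+2\nu}+54.$$
Note that $\tau\le6\nu(\ell-54)$. We construct a $\tau$-clearing rule with lag at most $\ell+1$. Letting $r_+\downarrow r$ then proves the bound.

### A.1 The Rule

Let $\delta_k=\max_{j\le k}|z_j-z_{j-1}|$. After period $k$, the rule computes a number $p_k$ satisfying
$$|p_k-z_k|\le\ell\delta_k\tag{7}$$
and announces $x_{k+1}=\Pi_X(p_k)$. We set $p_k=0$ for $k\le0$. Without an attack, $z_k=b_k$, so (7) already bounds the lag by $\ell+1$.

Time is divided into *trials* of $T$ periods, where $T\ge\tau+2$ is given by Lemma 1. Each trial has a *center* $c$. By default, $p_k$ is the point of $[z_k-\ell\delta_k,z_k+\ell\delta_k]$ nearest to $c$.

The rule departs from the default at most once per trial, and never in its last $\tau+2$ periods. It makes this *probe* in the first permitted period in which $\delta_k>0$ and one of the following holds.

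- If $z_k-c\ge16\nu\delta_k$ and $z_k-\ell\delta_k\le\min_{k-\tau\le i<k}p_i$, it sets $p_k=z_k-\ell\delta_k$.
- If $c-z_k\ge16\nu\delta_k$ and $z_k+\ell\delta_k\ge\max_{k-\tau\le i<k}p_i$, it sets $p_k=z_k+\ell\delta_k$.

A probe makes the new price an extreme of the replay window. The adversary can then bias the next observation in only one direction.

A trial *succeeds* if its last $\tau+2$ values of $p_k$ equal $c$. The first center is 0, and later centers are chosen as follows.

- After a success, the new center is the last implied load $z_k$.
- After the failure of a non-exploratory trial, the next trial is *exploratory*. Its center is the next term of a fixed enumeration of the rationals.
- After the failure of an exploratory trial, the new center is 0.

We first analyze arbitrary real sequences that obey this rule and, for $k\ge1$, the constraint
$$r_+(p_{k-1}-\max W_k)\le z_k-b_k\le r_+(p_{k-1}-\min W_k),\tag{8}$$
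where $W_k=\{p_i:k-1-\tau\le i\le k-1\}$. By (3), the market satisfies (8) as long as the earlier values $p_i$ lie in $U$. We verify this at the end.

By (7), $W_k$ has diameter at most $(\tau+2\ell)\delta_{k-1}$. Hence
$$|z_k-b_k|\le(\tau+2\ell)\delta_{k-1}.\tag{9}$$
In the last period of a successful trial, (8) gives $z_k=b_k$. Every non-exploratory center is therefore a value that the true load has taken.

### A.2 Trials with an Accurate Center

**Lemma 1.** *There is $T$, depending only on $r_+$ and $\tau$, with the following property. A trial on the periods $k_0<k\le k_1=k_0+T$ succeeds if $\delta_{k_0}>0$ and $|b_k-c|\le\delta_{k_0}$ throughout the trial.*

*Proof.* Translate so that $c=0$. Within the trial, $|b_k|\le\delta_{k_0}$, and (9) gives $|z_k|\le(\tau+2\ell+1)\delta_{k-1}$. The default value is
$$p_k=\operatorname{sgn}(z_k)\max\{|z_k|-\ell\delta_k,0\}.\tag{10}$$

**Case 1: a probe occurs at time $k$.** By symmetry, assume $z_k\ge16\nu\delta_k$. Then $p_k=\min W_{k+1}$, so $z_{k+1}\le b_{k+1}\le\delta_k$. It follows that $\delta_{k+1}\ge15\nu\delta_k$, and hence
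$$\ell\delta_{k+1}\ge(2\tau+3\ell+2)\delta_k.$$
Since $|z_{k+1}|\le(\tau+2\ell+1)\delta_k$, we get $p_{k+1}=0$. For $k-\tau\le i\le k$,
$$|p_i|\le|z_k|+(\tau+\ell)\delta_k\le(2\tau+3\ell+1)\delta_k.$$
If $k+2\le j\le k_1$ and $p_{k+1}=\dots=p_{j-1}=0$, then (8) gives $|z_j|\le(2\tau+3\ell+2)\delta_k\le\ell\delta_j$. Thus $p_j=0$, and the trial succeeds by induction.

**Case 2: no probe occurs.** Now (10) holds throughout the trial, and so
$$|p_k|\le(\tau+\ell+1)\delta_k\le7\nu(\ell-2)\delta_k.\tag{11}$$
Put $\vartheta=(1-r_+)/r_+<1$ and $\sigma=(4+2\nu)/(\ell-53)$. Choose integers $n_0$, $N$ and $T$ with
$$n_0\ge\tau+3,\qquad(\ell-1)\vartheta^{n_0}\le1,\qquad N>n_0+6/\sigma,\qquad T>(N+1)(2\tau+1).$$
Suppose that the trial fails. We trace its oscillation backward in time and derive a contradiction.

*Step 1: a chain of peaks.* Call $t$ a positive peak if $p_t>0$ and $p_t\ge p_{t-1}$. Define negative peaks symmetrically.

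If $p_j>0$ and $[j-\tau,j]$ lies in the trial, then this interval contains a positive peak $t$ with $p_t\ge p_j$. Otherwise, $p_{j-\tau-1}>\dots>p_{j-1}>p_j$. Then $p_{j-1}=\min W_j$ and $z_j\le b_j\le\delta_j$, which contradicts $p_j>0$. The symmetric statement holds for $p_j<0$.

The failure thus yields a peak $t_0\ge k_1-2\tau-1$. Given a peak $t_n$, write $P_n=|p_{t_n}|$ and $d_n=\delta_{t_n}$. If the peak is positive, (8) and (10) give
$$P_n+\ell d_n=z_{t_n}\le d_n+r_+(P_n-\min W_{t_n}).$$
Hence $\min W_{t_n}<0$. There is therefore a negative peak $t_{n+1}\in[t_n-2\tau-1,t_n)$ with $p_{t_{n+1}}\le\min W_{t_n}$, and
$$P_{n+1}\ge\vartheta P_n+(\ell-1)d_n/r_+.$$
Negative peaks are treated symmetrically. By the choice of $T$, we obtain peaks $t_0>\dots>t_N$ of alternating sign inside the trial.

The sequence $d_n$ is nonincreasing, and $1/(r_+(1-\vartheta))=\nu$. Summing the recursion gives
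$$P_n\ge\nu(1-\vartheta^n)(\ell-1)d_{n-1}\ge\nu(\ell-2)d_{n-1}\qquad(n_0\le n\le N).\tag{12}$$
By (11) and (12), the ratios $a_n=d_{n-1}/d_n$ lie in $[1,7]$ for these $n$.

*Step 2: the old price that prevented a probe.* Fix $n_0\le n<N$, and assume by symmetry that $t_n$ is a positive peak. Put $\theta=17\nu d_{n-1}$. By (12),
$$A:=z_{t_n}\ge\nu(\ell-2)d_{n-1}+\ell d_n>\theta.$$
Let $t$ be the first time after $t_n$ with $z_t\le\theta$. Since $z_{t_{n-1}}<0$, we have
$$t\le t_{n-1}\le k_1-(n-1)\le k_1-\tau-2.$$
Thus a probe is permitted at $t$. Also, $d_n\le\delta_t\le d_{n-1}$ and $z_t>\theta-\delta_t\ge16\nu\delta_t$. As no probe occurred, some $i\in[t-\tau,t)$ satisfies
$$p_i<z_t-\ell\delta_t.\tag{13}$$

For $t_n\le j<t$, we have $p_j\ge z_j-\ell\delta_j>z_t-\ell\delta_t$. Hence $i<t_n$, so $p_i\in W_{t_n}$ and $p_{t_{n+1}}\le p_i$. If $i<t_{n+1}$, replace $i$ by $t_{n+1}$. This preserves both (13) and $t-i\le\tau$. We may therefore assume $t_{n+1}\le i<t_n$.

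We claim that
$$z_i\le3\theta-\ell\delta_t-\ell d_{n+1}.\tag{14}$$
If $p_i<0$, then $z_i=p_i-\ell\delta_i<\theta-\ell\delta_t-\ell d_{n+1}$. If $p_i\ge0$, then (13) gives $\ell d_{n+1}\le\ell\delta_t<\theta$ and $z_i\le p_i+\ell\delta_t<\theta$. Both cases imply (14).

*Step 3: counting periods.* The implied load moves by at most $d_n$ per period up to $t_n$, and by at most $\delta_t$ per period up to $t$. With $\beta=\delta_t/d_n$, we obtain
$$\begin{aligned}
\tau\ge t-i&\ge\frac{A-z_i}{d_n}+\frac{A-\theta}{\delta_t}\\
&\ge\nu(\ell-53)a_n+\ell\Big(1+\beta+\frac1{a_{n+1}}\Big)+\nu(\ell-19)+\frac{\ell}{\beta}\\
&\ge(\ell-53)\Big(\nu a_n+\nu+3+\frac1{a_{n+1}}\Big).
\end{aligned}$$
The last line uses $\beta+1/\beta\ge2$. Since $\tau=(4+2\nu)(\ell-54)$, it follows that
$$\nu(a_n-1)+\sigma\le1-\frac1{a_{n+1}}\le a_{n+1}-1.$$
As $\nu>1$ and $a_n\ge1$, we have $a_{n+1}\ge a_n+\sigma$ for $n_0\le n<N$. Hence $a_N>7$, contradicting Step 1. ∎

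### A.3 Stability and Clearing

*Finite gain.* Let $B=\sup_k|b_k|$. If $B=0$, all sequences vanish. Otherwise, (7) and (9) give
$$|p_k|\le B+(\tau+3\ell)\delta_k,\qquad\delta_k\le2B+2(\tau+2\ell)\delta_{k-1}.\tag{15}$$
If $\delta_k<2B$ for all $k$, the first inequality gives a finite gain. Otherwise, let $k'$ be the first time with $\delta_{k'}\ge2B$. Iterating (15) gives $|p_k|\le\Gamma B$ for $k\le k'+3T$, where $\Gamma\ge1$ depends only on $r_+$ and $\tau$.

One of the first two trials that begin after $k'$ is non-exploratory, and it ends by $k'+3T$. Its center lies in $[-B,B]$, so it succeeds by Lemma 1. From then on, every $p_k$ equals the current center and lies in $[-B,B]$. Indeed, if this holds so far, then $W_k\subseteq[-B,B]$, and (8) gives $|z_k-c|\le4B\le2\delta_k$. There is then no probe, and the default is $c$. Each subsequent trial therefore succeeds and passes on a center in $[-B,B]$. Hence $|p_k|\le\Gamma B$ for all $k$.

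*Clearing.* Suppose that $b_k=b$ for all large $k$. If $\delta_k\equiv0$, then $z_k\equiv p_k\equiv0$ and $e_k\equiv0$. Otherwise, consider the trials after a time at which the load has become constant and $\delta_k$ has a value $\delta>0$.

These trials cannot all fail. If they did, the exploratory centers would run through a dense set, one of them would lie within $\delta$ of $b$, and Lemma 1 would apply. So some trial succeeds, and the next center is $b$. That trial succeeds by Lemma 1. Afterwards, (8) and the rule give $z_k=p_k=b$ in every period, so $e_k=0$.

*Return to the market.* Choose $B_0>0$ with $[-\Gamma B_0,\Gamma B_0]\subseteq U$, and let $B\le B_0$. Suppose that $p_i\in U$ for all $i<k$. Then the projection has been inactive, and (8) holds through period $k$. Continuing the sequences with $z_j=b_j$ for $j>k$ preserves (8). The gain bound applies to this continuation and gives $p_k\in U$. By induction, the market satisfies (8) in every period. The rule is therefore $\tau$-clearing. ∎
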